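# Embedding Dimension of k-Nearest Neighbors in ℓ∞

Claude

*Autonomous unpublished manuscript*

## Abstract

Avdiukhin, Chatziafratis, Fischer and Yaroslavtsev showed that $O(k)$ Euclidean dimensions preserve the ordering of the $k$ nearest neighbors ($k$-NN) of each of $n$ points. For $\ell_\infty$ they proved a lower bound of $\tilde\Omega(k)$ and left the upper bound open. We show that the answer in $\ell_\infty$ depends on $n$ and changes form at $k\approx\log_2\log_2 n$. For fixed $\varepsilon\in(0,1)$ and large $n$, the worst-case dimension satisfies:

- For $(1+\varepsilon)\log_2\log_2 n\le k\le n^{1-\varepsilon}$: $d=\Theta(k\log n)$.
- For $3\le k\le(1-\varepsilon)\log_2\log_2 n$: $d=\Omega(2^k\log\log n)$ and $d=O(k2^k\log\log n)$.

In the first range, if a $\gamma$ fraction of the neighbor lists may be misordered, where $1/n\le\gamma\le1/k$, the dimension is $\Theta(k\log(1/\gamma))$. The main tool is an entropy argument for families of linear orders. It also shows that, in this range, the known $O(k\log n)$ bounds for poset dimension and for boxicity are tight.

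## 1 Introduction

A basic way to describe a dataset is to list, for each point, its $k$ nearest neighbors from closest to farthest. Avdiukhin, Chatziafratis, Fischer and Yaroslavtsev [ACFY24] asked how many dimensions an embedding needs to keep every such list in order. In $\ell_2$ the answer is $\Theta(k)$, however large the dataset is [ACFY24, CI24]. Their table of $k$-NN bounds has one empty entry, the upper bound for $\ell_\infty$. This paper addresses that case:

> *How many dimensions does $\ell_\infty$ need to preserve the ordering of the $k$-NN of $n$ points? Can the bound be independent of $n$, as it is in $\ell_2$?*

### 1.1 Our Results and Techniques

We write $\log$ for $\log_2$ and $[r]$ for $\{1,\dots,r\}$. An *instance* is a metric $\delta$ on an $n$-point set $V$ with distinct pairwise distances. The *list* of $x$ is the sequence $\pi_1(x),\dots,\pi_k(x)$ of its $k$ nearest neighbors. An embedding $F\colon V\to\mathbb R^d$ *preserves* this list if
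$$\|F(x)-F(\pi_1(x))\|_\infty<\dots<\|F(x)-F(\pi_k(x))\|_\infty .$$
Let $D(n,k,\gamma)$ be the least $d$ such that every instance has an embedding preserving all but at most $\gamma n$ lists. Put $D(n,k)=D(n,k,0)$.

Our main result is a tight bound. Here and below, constants may depend on $\varepsilon$.

**Theorem 1 (Long lists).** *Fix $\varepsilon\in(0,1)$. If $n$ is sufficiently large and $(1+\varepsilon)\log\log n\le k\le n^{1-\varepsilon}$, then $D(n,k)=\Theta(k\log n)$.*

Below this range the dependence on $k$ is exponential.

**Theorem 2 (Short lists).** *If $n$ is sufficiently large and $3\le k\le2\log\log n$, then*
$$\Omega\left(\min\left\{2^k\log\log n,\ \frac{\log n}{\log\log n}\right\}\right)\le D(n,k)\le O(k2^k\log\log n).$$

So already for $k=3$ there is no bound independent of $n$. The two theorems also locate the transition: if $k=(\beta+o(1))\log\log n$ for a constant $\beta>0$, then $D(n,k)=(\log n)^{\min\{\beta,1\}+o(1)}$.

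For long lists we determine how much is saved by allowing errors.

**Theorem 3 (Preserving most lists).** *Let $\varepsilon,n,k$ be as in Theorem 1, and let $1/n\le\gamma\le1/k$. Then $D(n,k,\gamma)=\Theta(k\log(1/\gamma))$.*

Table 1: Bounds in $\ell_\infty$. "Long" is the range of Theorem 1, and "short" is $3\le k\le(1-\varepsilon)\log\log n$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Ordering [ACFY24] | – | $\tilde\Omega(k)$ |
| Ordering, long lists | $O(k\log n)$ | $\Omega(k\log n)$ |
| Ordering, short lists | $O(k2^k\log\log n)$ | $\Omega(2^k\log\log n)$ |
| Ordering, long lists, error $\gamma\in[1/n,1/k]$ | $O(k\log(1/\gamma))$ | $\Omega(k\log(1/\gamma))$ |
| $k$-NN and ordering, long lists (Section 4) | $O(k\log n)$ | $\Omega(k\log n)$ |

**Our Techniques.** Suppose that $a$ is farther from $x$ in $\ell_\infty$ than every point of a set $S$. Then in some coordinate $a$ lies above all of $S$ or below all of $S$. An embedding therefore gives $2d$ linear orders, and each list requires one of them to put a particular point above $k-1$ others.

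The key step (Lemma 9) concerns $r$ arbitrary linear orders and $k$ independent random points. As long as $r$ is somewhat smaller than $2^k$, with probability $\Omega(e^{-O(r/k)})$ the first point is strictly highest in none of the orders. This is also the behavior of independent random orders. We prove it by adding points one at a time. Each new point is slightly correlated with the previous ones, and we bound the total loss of entropy.

For the upper bounds, we turn an ordered subset of the points into a coordinate that realizes many prescribed edge lengths exactly and exceeds none. A graph is *$k$-degenerate* if its vertices can be ordered so that each has at most $k$ earlier neighbors.

**Theorem 4.** *Let $G=(V,E)$ be a $k$-degenerate graph on $n\ge4$ vertices, with $k\ge2$, and let $w\colon E\to[1,1+1/n]$. There is an embedding $F$ of dimension $O(\min\{k\log n,\ k2^k\log\log n\})$ with $\|F(x)-F(y)\|_\infty=w(x,y)$ for every edge $\{x,y\}$.*

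### 1.2 Previous Work

Bilu and Linial [BL05] showed that preserving the order of all distances among $n$ points takes $\Theta(n)$ dimensions in $\ell_\infty$. Chatziafratis and Indyk [CI24] proved the Euclidean lower bound $\Omega(k)$ for $k$-NN. The closest work is [ACFY24], whose $\ell_\infty$ lower bound uses only $k+1$ points. Later papers study the loss of accuracy in too few dimensions [ACL26] and the realizable edge orders of a graph [MMRR26], both in Euclidean space.

Families of orders on $N$ points that put *every* point above *every* set of $k-1$ others go back to Dushnik [Dus50]. Spencer [Spe71] showed that for fixed $k\ge3$ their minimum size is $\Theta(\log\log N)$. Kierstead [Kie96] proved lower bounds of order $2^k\log\log N$ for $k$ somewhat below $\log\log N$, and of order $k^2\log N/\log k$ for $k$ well above $\log\log N$ and up to about $\sqrt N$. The lower bound in Theorem 2 transfers the first of these to $k$-NN. We include a short proof of that combinatorial bound, which is not new.

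These results do not give Theorem 1. Using all $k$-sets takes at least $\binom Nk$ points, so Kierstead's second bound yields order $k\log n/\log k$, and only when $k=O(\log n)$. For poset dimension, Erdős, Kierstead and Trotter [EKT91] proved a lower bound of $\Omega(k\log k)$ at maximum degree $k$. At $k=\log^2n$, for example, this is $k\log\log n$, whereas Corollary 13 gives $k\log n$ when only the number of elements below each element is bounded by $k$.

Our upper bounds adapt the sampling argument of Füredi and Kahn [FK86], the lexicographic orders of Hajnal and Spencer [Spe71], and low-degree peeling as in [BE10]. Conditionally independent copies, which we use in Lemma 10, are a standard device in information theory [ZY98].

## 2 Preserving the Ordering of the k-NN in ℓ∞ Norm

This section proves Theorem 4 and the upper bounds in Theorems 1–3. As in [ACFY24], the *constraint graph* of an instance joins each point to the members of its list.

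**Lemma 5.** *The constraint graph is $k$-degenerate.*

*Proof.* Order the points by nondecreasing $\tau(x)=\delta(x,\pi_k(x))$. If $y$ is an earlier neighbor of $x$, then $\delta(x,y)\le\max\{\tau(x),\tau(y)\}=\tau(x)$. Hence $y$ is in the list of $x$. ∎

Fix $G$ and $w$ as in Theorem 4, together with a degeneracy ordering. Let $N(x)$ be the set of neighbors of $x$ and $N^-(x)$ the set of earlier ones. We write each edge as $(x,a)$ with $a\in N^-(x)$.

**Definition 6 (Ranking).** A *ranking* is a set $A\subseteq V$ with a linear order on it. It *serves* the edge $(x,a)$ if $x\notin A$ and $a$ is the first element of $N(x)\cap A$.

**Lemma 7.** *Given $d$ rankings, there is $F\colon V\to\mathbb R^d$ such that $\|F(x)-F(a)\|_\infty=w(x,a)$ for every edge served by at least one of them.*

*Proof.* Each ranking $A$ gives one coordinate $f$. Put $f(a)=(j-1)/n$ for the $j$-th element $a$ of $A$. For $x\notin A$ put
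$$f(x)=\min_{b\in N(x)\cap A}\bigl(f(b)+w(x,b)\bigr),$$
or $f(x)=1$ if $x$ has no neighbor in $A$.

The values of $f$ lie in $[0,1]$ on $A$ and in $[1,2]$ outside $A$. So $f$ changes by at most $1$ along an edge with both ends in $A$ or both ends outside $A$. For an edge between $x\notin A$ and $b\in A$, we have $0\le f(x)-f(b)\le w(x,b)$. Thus no coordinate exceeds any prescribed length.

If the ranking serves $(x,a)$, every other $b\in N(x)\cap A$ satisfies
$$f(b)+w(x,b)\ge f(a)+1/n+1\ge f(a)+w(x,a).$$
Hence $f(x)-f(a)=w(x,a)$. ∎

We choose the rankings at random, using the following consequence of the union bound. If each of $B$ events has probability at least $p$, then some $\lfloor p^{-1}\ln B\rfloor+1$ outcomes together realize all of them.

### 2.1 Long Lists

Put each vertex in $A$ independently with probability $1/(k+1)$, and order $A$ by the degeneracy ordering. The later neighbors of $x$ come after every $a\in N^-(x)$. So $(x,a)$ is served whenever $A\cap(N^-(x)\cup\{x\})=\{a\}$. This has probability at least
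$$\frac1{k+1}\Bigl(1-\frac1{k+1}\Bigr)^k\ge\frac1{e(k+1)}.\tag{1}$$
There are fewer than $n^2$ edges, so $O(k\log n)$ rankings serve all of them.

### 2.2 Short Lists

We now serve all edges with $O(k2^k\log\log n)$ rankings. By Section 2.1 we may assume $k\le\log n$. Let $L=\lfloor\log n\rfloor+1$.

**Construction of the layers.** Set $U_1=V$. Given $U_\ell$, call $x\in V$ *$\ell$-exposed* if it has a later neighbor in $U_\ell$. There are at most $k|U_\ell|$ such vertices. Let $H_\ell$ be the graph on $U_\ell$ joining two vertices if both lie in $N^-(x)$ for some $\ell$-exposed $x$. Its degrees sum to at most $k^3|U_\ell|$.

Let $U_{\ell+1}$ be the set of vertices of degree greater than $2k^3$ in $H_\ell$. Then $|U_{\ell+1}|\le|U_\ell|/2$, so the *layers* $V_\ell=U_\ell\setminus U_{\ell+1}$, for $\ell\in[L]$, partition $V$.

**Construction of the colors.** Color each $H_\ell[V_\ell]$ properly from a common palette of $2k^3+1$ colors. Separately, color $V$ greedily with $k^2+k+1$ colors so that each $u$ differs from all vertices of $N^-(u)$ and $N^-(N^-(u))$. Let $\chi$ be the product of the two colorings. It uses $K=O(k^5)$ colors. For every edge $(x,a)$, the color $\chi(a)$ differs from that of $x$ and from that of every later neighbor of $x$.

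Now consider an edge $(x,a)$ with $a\in V_\ell$. We use one distribution of rankings for each of two cases.

**Case 1: $x$ is $\ell$-exposed.** Choose one color uniformly, and choose each layer independently with probability $1/k$. Let $A$ consist of the vertices of the chosen color in the chosen layers, in any order.

Suppose that the color is $\chi(a)$, that $V_\ell$ is chosen, and that no other layer meeting $N^-(x)$ is chosen. The other vertices of $N^-(x)\cap V_\ell$ are adjacent to $a$ in $H_\ell$, so they have different colors from $a$. Hence $x\notin A$ and $N(x)\cap A=\{a\}$, and the edge is served.

This event has probability at least $1/(eKk)$. Over all edges there are at most $K(L+1)^k$ distinct events of this form. So $O(k^7\log\log n)$ rankings suffice for this case.

**Case 2: $x$ is not $\ell$-exposed.** Give the vertices distinct labels $\mathrm{id}(v)\in\{0,1\}^L$. Choose each color and each layer independently with probability $1/2$, and choose a uniform $z\in\{0,1\}^L$. Let $A$ consist of the vertices whose color and layer are both chosen. Order $A$ by decreasing layer index, and within a layer lexicographically by $\mathrm{id}(v)\oplus z$.

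The later neighbors of $x$ lie outside $U_\ell$, so they cannot precede $a$. The edge is therefore served under the following conditions:

- The color $\chi(a)$ and the layer $V_\ell$ are chosen, and the color $\chi(x)$ is not.
- For each $b\in N^-(x)\setminus V_\ell$, the layer of $b$ is not chosen.
- For each $b\in N^-(x)\cap V_\ell$ other than $a$, we have $z[j]=\mathrm{id}(a)[j]$ at the first position $j$ where the labels of $a$ and $b$ differ.

These conditions consistently prescribe at most $k+2$ of the $K+2L$ independent fair bits. The event has probability at least $2^{-k-2}$, and there are at most $(2K+4L+1)^{k+2}$ events of this form. So $O(k2^k\log\log n)$ rankings suffice for this case.

*Proof of Theorem 4.* Apply Lemma 7 to the smaller of the families from Sections 2.1 and 2.2, noting that $k^7=O(k2^k)$. ∎

*Proof of the upper bounds in Theorems 1–3.* Give the edges of the constraint graph distinct lengths $w\in[1,1+1/n]$, ordered as in $\delta$. Lemma 5 and Theorem 4 give the upper bounds in Theorems 1 and 2.

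For Theorem 3, take $d=\lceil e(k+1)\ln(2k/\gamma)\rceil$ independent rankings from Section 2.1. There are at most $kn$ edges, so by (1) the expected number of unserved edges is at most $\gamma n/2$. Each of them affects at most two lists. Since $\gamma\le1/k$, we have $d=O(k\log(1/\gamma))$. ∎

## 3 Lower Bounds

We first reduce the problem to one about linear orders. A *test* on a finite set $X$ is a pair $(a,S)$ with $a\in X$, $S\subseteq X\setminus\{a\}$ and $|S|=k-1$. A family of linear orders *passes* the test if one of the orders puts $a$ above all of $S$. Otherwise it *fails* the test.

**Lemma 8.** *Consider a sequence of $n-|X|$ tests on $X$ such that every family of $2d$ linear orders fails at least $s$ of them. Then there is an $n$-point instance on which every embedding into $\ell_\infty^d$ misorders at least $s$ lists.*

*Proof.* For each test $(a,S)$, add a new point $x$ to $X$. Give $x$ distances in $[1,1.1]$ to the points of $S\cup\{a\}$, with the distance to $a$ the largest. Put all remaining distances in $[1.5,2]$, and make all distances distinct. This is a metric, and the list of $x$ consists of $S$ followed by $a$.

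Given $F$, sort $X$ by each coordinate in both directions, breaking ties arbitrarily. Suppose $F$ preserves the list of $x$, and let coordinate $i$ attain $\|F(x)-F(a)\|_\infty$. Then
$$|F(x)[i]-F(b)[i]|<|F(x)[i]-F(a)[i]|\qquad\text{for all }b\in S.$$
So $F(a)[i]$ is the strict maximum or the strict minimum of this coordinate on $S\cup\{a\}$. Hence the $2d$ orders pass the test. ∎

### 3.1 Covering a Random Point

Fix linear orders $<_1,\dots,<_r$ on $X$. For a tuple $W=(a,b_1,\dots,b_j)$ of points of $X$, let
$$T(W)=\{i\in[r]: a>_ib_h\text{ for all }h\in[j]\}.$$
The tuple is *covered* if $T(W)=\emptyset$. Repeated points are allowed for now.

**Lemma 9 (Covering lemma).** *Let $q$ be an integer with $1\le q\le k/2$, and suppose $1\le r\le q^22^{k-2q-1}$. Then a uniformly random tuple in $X^k$ is covered with probability at least $\frac14e^{-26r/q}$.*

We build a distribution of nearly full entropy under which the tuple is covered with probability at least $1/2$. Entropy $H$ and mutual information $I$ are measured in nats. For a random $W\in X^{j+1}$, define
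$$t(W)=\mathbb E|T(W)|,\qquad \operatorname{def}(W)=(j+1)\ln|X|-H(W).$$
The *deficit* $\operatorname{def}(W)$ is the relative entropy of the law of $W$ with respect to the uniform law.

**Lemma 10.** *Let $W=(a,b_1,\dots,b_j)$ be a random tuple in which $a$ is uniform. Let $t=t(W)$ and $\rho\in(0,1]$. Then $W$ can be extended by one random point to a tuple $W^+$ such that $t^+=t(W^+)$ satisfies*
$$t^+\le(1-\rho/2)\,t,\qquad \operatorname{def}(W^+)-\operatorname{def}(W)\le\rho t\ln\frac{e\rho r}{t}+2\ln2\cdot(t-t^+).\tag{2}$$
*The term containing $\ln(e\rho r/t)$ is read as $0$ when $t=0$.*

*Proof.* If $t=0$, append an independent uniform point. Otherwise, form $J$ by keeping each element of $T(W)$ independently with probability $\rho$. Given $J$, draw $W'$ from the conditional law of $W$, independently of $W$. Let $a'$ be the first entry of $W'$, and set $W^+=(W,a')$.

The law of $(W,W',J)$ is unchanged by swapping $W$ and $W'$. In particular, $a'$ is uniform and $J\subseteq T(W)\cap T(W')$. Therefore
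$$\kappa:=\mathbb E|T(W)\cap T(W')|\ge\mathbb E|J|=\rho t.$$
By the same symmetry,
$$t-t^+\ge\sum_{i=1}^r\mathbb P\bigl[i\in T(W)\cap T(W'),\ a\le_ia'\bigr]\ge\kappa/2.\tag{3}$$
This proves the first inequality in (2).

Since $a'$ is uniform, the deficit increases by $I(W;a')\le I(W;W')$. Since $W$ and $W'$ are independent given $J$, the chain rule gives
$$I(W;W')=I(J;W')-I(J;W'\mid W)=H(J)-2H(J\mid W)+H(J\mid W,W').$$

We bound the three terms. Let $h_2$ be the binary entropy function, so that $p\ln(1/p)\le h_2(p)\le p\ln(e/p)$.

- By subadditivity and concavity, $H(J)\le r\,h_2(\rho t/r)\le\rho t\ln\frac{er}{\rho t}$.
- By the definition of $J$, we have $H(J\mid W)=t\,h_2(\rho)\ge\rho t\ln(1/\rho)$.
- Since $J\subseteq T(W)\cap T(W')$, we have $H(J\mid W,W')\le\kappa\ln2$.

Thus $I(W;W')\le\rho t\ln(e\rho r/t)+\kappa\ln2$, and (3) completes the proof. ∎

*Proof of Lemma 9.* The function $t\mapsto\rho t\ln(e\rho r/t)$ increases on $[0,\rho r]$. So in this term of (2), which we call the *main term*, we may replace $t$ by any $u$ with $t\le u\le\rho r$. We build the tuple in three phases.

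*Phase 1.* Choose $a,b_1,\dots,b_q$ independently and uniformly. The deficit is $0$, and $t\le r/(q+1)\le r/q$ by symmetry.

*Phase 2.* For $h=q,q-1,\dots,2$, apply Lemma 10 with $\rho=2/h$. By induction, $t\le hr/q^2\le\rho r$ before step $h$, and $t\le(h-1)r/q^2$ after it. Using $\sum_{h=1}^q\ln(q/h)\le q$, the main terms sum to at most
$$\frac{2r}{q^2}\sum_{h=2}^q\ln\frac{2eq^2}{h^2}\le\frac{2r}{q}\bigl(\ln(2e)+2\bigr)\le\frac{7.4\,r}{q}.$$

*Phase 3.* Apply Lemma 10 with $\rho=1$ a further $k-2q$ times. After $h$ of these steps, $t\le2^{-h}r/q^2$. The main terms sum to at most
$$\frac r{q^2}\sum_{h\ge0}2^{-h}\ln(eq^22^h)=\frac r{q^2}(2+4\ln q+2\ln2)\le\frac{4r}q.$$

The final tuple has $1+q+(q-1)+(k-2q)=k$ entries. The terms $2\ln2\cdot(t-t^+)$ telescope to at most $1.4\,r/q$, so its deficit is at most $13r/q$. It also satisfies $t\le2^{2q-k}r/q^2\le1/2$, so it is covered with probability $p\ge1/2$.

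Let $p_0$ be the probability that a uniform tuple is covered. Applying the data processing inequality to this event gives
$$\frac{13r}q\ge p\ln\frac1{p_0}-h_2(p)\ge\frac12\ln\frac1{p_0}-\ln2.$$
Rearranging proves the lemma. ∎

### 3.2 Long Lists

Next we find one sequence of tests that is hard for all families of orders. A union bound over entire orders would be too expensive for large $k$, so we record only the top of each order.

**Proposition 11.** *Let $n$ be sufficiently large, let $2\le k\le n/\ln^7n$, and let $q$ be an integer with $1\le q\le k/2$. Put*
$$r_0=\min\Bigl\{\frac q{150}\ln\frac nk,\ q^22^{k-2q-1}\Bigr\}.$$
*There are a set $X$ and a sequence of $n-|X|$ tests on $X$ such that, for every $1\le r\le r_0$, every family of $r$ linear orders fails at least $\frac n{32}e^{-26r/q}$ of the tests.*

*Proof.* Let $R=n/k$ and $\eta=R^{-1/4}$. Take $X$ of size $N=\lceil k/\eta\rceil$, so that $k\le N\le n/2$. Draw $n-N$ independent uniform tuples $(a,b_1,\dots,b_{k-1})$. Turn each into a test $(a,S)$ by extending $\{b_1,\dots,b_{k-1}\}\setminus\{a\}$ to a $(k-1)$-subset of $X\setminus\{a\}$.

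Fix $r\le r_0$ and put $p_r=\frac14e^{-26r/q}$. For large $n$ we have $p_r\ge\frac14R^{-26/150}\ge4\eta$, and also $r\le k\ln n\le n$.

The *head* of an order is the ordered list of its $M$ highest points, where
$$M=\min\Bigl\{N,\Bigl\lceil\frac{2N\ln n}{k-1}\Bigr\rceil\Bigr\}\le\frac{5N\ln n}k.$$
Given $r$ orders, call a tuple a *witness* if $a\notin\{b_1,\dots,b_{k-1}\}$ and, in each order, some $b_j$ lies in the head and above $a$. Whether a tuple is a witness depends only on the heads. The orders fail every test obtained from a witness.

A covered tuple is a witness unless $a$ equals some $b_j$ or some head contains no $b_j$. The first event has probability at most $k/N\le\eta$. The second has probability at most $r(1-M/N)^{k-1}\le r/n^2\le\eta$. By Lemma 9, a uniform tuple is a witness with probability at least $p_r-2\eta\ge p_r/2$.

For fixed heads, the expected number of witnesses is thus at least $np_r/4\ge n\eta$. By the Chernoff bound, there are fewer than $np_r/8$ witnesses with probability at most
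$$\exp(-n\eta/8)=\exp(-kR^{3/4}/8).$$
The number of choices of $r$ heads is at most
$$N^{rM}\le\exp(5N\ln^3n)\le\exp(10kR^{1/4}\ln^3n).$$
Since $R^{1/2}\ge\ln^{3.5}n$ and $kR^{3/4}\ge n^{3/4}$, a union bound over all heads and all $r\le r_0$ succeeds for large $n$. ∎

*Proof of the lower bounds in Theorems 1 and 3.* Take $q=\lfloor\varepsilon k/4\rfloor$, which is at least $\varepsilon k/8$ for large $n$. Then
$$k-2q\ge(1-\varepsilon/2)(1+\varepsilon)\log\log n\ge\log\log n.$$
Hence $q^22^{k-2q-1}\ge\frac12q^2\log n$, and so
$$r_0=\frac q{150}\ln\frac nk\ge\frac{\varepsilon^2}{1200}\,k\ln n.\tag{4}$$

By Proposition 11 and Lemma 8, whenever $2d\le r_0$ there is an instance on which every embedding into $\ell_\infty^d$ misorders at least $\frac n{32}e^{-52d/q}$ lists. This number is positive, so $D(n,k)>r_0/2$. This proves Theorem 1. Comparing the same number with $\gamma n$ gives
$$D(n,k,\gamma)\ge\min\Bigl\{\frac{r_0}2,\ \frac q{52}\ln\frac1{32\gamma}\Bigr\}.$$
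For $1/n\le\gamma\le1/k$ and large $n$, both terms are $\Omega(k\log(1/\gamma))$. This proves Theorem 3. ∎

### 3.3 Short Lists

For small $k$ we can afford to use every test. The next lemma is a form of the bounds of Spencer and Kierstead.

**Lemma 12 (cf. [Spe71, Kie96]).** *Suppose $r$ orders on an $N$-point set pass all tests, where $k\ge3$ and $r,k\le\frac18\log N$. Then $r\ge2^{k-3}(\log\log N-1)$.*

*Proof.* Call $P\subseteq[r]$ *$h$-good* on a set $Y$ if, for every $a\in Y$ and $S\subseteq Y\setminus\{a\}$ with $|S|\le h$, some order in $P$ puts $a$ above all of $S$. Initially $[r]$ is $(k-1)$-good on the whole set.

Let $P$ be $h$-good on $Y$, with $|Y|\ge2$, and write $P(a,b)=\{i\in P:a>_ib\}$. For $a\ne b$, the sets $P(a,b)$ and $P(b,a)$ partition $P$. So for some $b$, at least $(|Y|-1)/2\ge|Y|/4$ points $a\ne b$ have $|P(a,b)|\le|P|/2$. At least $|Y|2^{-|P|-2}$ of them share the same set $P'=P(a,b)$. On these points $P'$ is $(h-1)$-good, as one sees by adding $b$ to $S$.

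Apply this step $k-3$ times. Throughout, $\log|Y|\ge\log N-2r-2k\ge\frac12\log N$. At the end, $P$ is $2$-good on $Y$ and $|P|\le r/2^{k-3}$.

The map $b\mapsto\{P(b,c):c\in Y\setminus\{b\}\}$ is injective on $Y$. Indeed, if $a\ne b$ had the same image, then $P(a,b)=P(b,c)$ for some $c\ne b$, and no order in $P$ would put $b$ above both $a$ and $c$. Hence $|Y|\le2^{2^{|P|}}$, which gives $|P|\ge\log\log N-1$. ∎

*Proof of the lower bound in Theorem 2.* Let $N=\lfloor n^{1/k}\rfloor$. There are at most $N^k/(k-1)!\le n/2\le n-N$ tests on $N$ points. Take all of them, with repetitions to reach $n-N$. For large $n$ we have $\log N\ge\log n/(4\log\log n)\ge8k$. Lemmas 8 and 12 give
$$2D(n,k)\ge\min\bigl\{\tfrac18\log N,\ 2^{k-3}(\log\log N-1)\bigr\}.$$
The claim follows because $\log\log N=(1-o(1))\log\log n$. ∎

## 4 Other Results

The same tests give tight bounds for three related problems. The *dimension* of a poset is the least number of linear orders whose intersection is the poset. The *boxicity* of a graph is the least $d$ for which it is an intersection graph of axis-parallel boxes in $\mathbb R^d$.

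We use a theorem of Adiga, Chandran and Mathew [ACM14] on cubicity: every $k$-degenerate graph on $n$ vertices has a map $F_0$ into $\ell_\infty^{O(k\log n)}$ under which two distinct vertices are at distance at most $1$ exactly when they are adjacent.

**Corollary 13.** *Let $\varepsilon,n,k$ be as in Theorem 1.*

1. *The worst-case $\ell_\infty$ dimension needed to preserve every list and also keep its members as the $k$ nearest neighbors is $\Theta(k\log n)$.*
2. *Some $n$-element poset of height two, in which every element is above fewer than $k$ others, has dimension $\Omega(k\log n)$.*
3. *Some $k$-degenerate graph on $n$ vertices has boxicity $\Omega(k\log n)$.*

Parts 2 and 3 match the $O(k\log n)$ upper bounds of [FK86] and [ACM14], respectively.

*Proof.* 1. The lower bound follows from Theorem 1. For the upper bound, take $F_0$ for the constraint graph, and choose $\theta\in(0,1/n]$ so that all non-edges have length greater than $1+\theta$ under $F_0$. Apply Theorem 4 with lengths $w\in[1,1+\theta]$ ordered as in $\delta$, and concatenate the two embeddings. Every edge now has length exactly $w$, and every non-edge is longer than every edge. So the $k$ points closest to $x$ are those in its list, in the correct order.

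2\. Take the tests from Proposition 11, with $r_0$ as in (4). Start with $X$ as an antichain. For each test $(a,S)$, add an element $x$ lying above exactly the elements of $S$. Since $a$ and $x$ are incomparable, any family of linear orders with this poset as its intersection has an order that puts $a$ above $x$, and hence above $S$. The family passes all the tests, so it has more than $r_0$ orders.

3\. Take the comparability graph of this poset, which is $k$-degenerate, and a representation by boxes in $\mathbb R^d$. Each coordinate gives two orders on $X$: by increasing left endpoint and by decreasing right endpoint. For a test $(a,S)$ with added vertex $x$, the interval of $a$ misses that of $x$ in some coordinate, while the intervals of $S$ all meet it. One of the two orders of that coordinate puts $a$ above $S$. Hence $2d>r_0$. ∎

## 5 Conclusion

The Euclidean $O(k)$ bound of [ACFY24] does not extend to $\ell_\infty$, where the dimension grows with $n$ for every fixed $k\ge3$. For $(1+\varepsilon)\log\log n\le k\le n^{1-\varepsilon}$ it is $\Theta(k\log n)$. In this range, ordering the neighbors is already as expensive, up to a constant factor, as keeping them nearest.

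Some gaps remain. We do not determine the exact order of $D(n,k)$ when $k=(1+o(1))\log\log n$ or $k=n^{1-o(1)}$. For short lists our bounds differ by a factor of $k$, the same factor that separates the bounds of [Spe71] and [Kie96] for Dushnik's problem.

## References

[ACFY24] D. Avdiukhin, V. Chatziafratis, O. Fischer, G. Yaroslavtsev. Embedding dimension of contrastive learning and $k$-nearest neighbors. *NeurIPS*, 2024.

[ACL26] D. Arvanitakis, V. Chatziafratis, Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. *ICML*, 2026. arXiv:2605.03346.

[ACM14] A. Adiga, L. S. Chandran, R. Mathew. Cubicity, degeneracy, and crossing number. *European J. Combin.* 35, 2014.

[BE10] L. Barenboim, M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. *Distributed Computing* 22, 2010.

[BL05] Y. Bilu, N. Linial. Monotone maps, sphericity and bounded second eigenvalue. *J. Combin. Theory Ser. B* 95, 2005.

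[CI24] V. Chatziafratis, P. Indyk. Dimension-accuracy tradeoffs in contrastive embeddings for triplets, terminals & top-$k$ nearest neighbors. *SOSA*, 2024.

[Dus50] B. Dushnik. Concerning a certain set of arrangements. *Proc. Amer. Math. Soc.* 1, 1950.

[EKT91] P. Erdős, H. A. Kierstead, W. T. Trotter. The dimension of random ordered sets. *Random Structures Algorithms* 2, 1991.

[FK86] Z. Füredi, J. Kahn. On the dimensions of ordered sets of bounded degree. *Order* 3, 1986.

[Kie96] H. A. Kierstead. On the order dimension of 1-sets versus $k$-sets. *J. Combin. Theory Ser. A* 73, 1996.

[MMRR26] G. L. Maldonado, L. Martínez-Sandoval, M. Raggi, E. Roldán-Pensado. Disconnected graphs and extremal bounds for realizable distance orders. arXiv:2608.15853, 2026.

[Spe71] J. Spencer. Minimal scrambling sets of simple orders. *Acta Math. Acad. Sci. Hungar.* 22, 1971.

[ZY98] Z. Zhang, R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Trans. Inform. Theory* 44, 1998.
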